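# LIKELIHOOD RATIO DENSITY ESTIMATION WITH POLYLOGARITHMIC VARIANCE FOR CONVEX MODELS WITH LOG-CONCAVE INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the density of a simulation output $X=h(Y)$, where $h$ is convex and $Y\in\mathbb R^d$ has a known log-concave density whose Gaussian tilts can be sampled. The likelihood ratio density estimator of Puchhammer and L'Ecuyer is unbiased, but it needs a change of variable suited to the model, and its relative variance can grow as a power of $d$. We construct one estimator for the whole class. Given $x_0$ with $\mathbb P[X\le x_0]\ge\alpha$, it is nonnegative and unbiased at every $x>x_0$. For fixed $\alpha$, its variance is $O((x-x_0)^{-2}\ln^2d)$. One replicate at one point $x$ uses on average $O(\ln^3d)$ evaluations of $h$ or a subgradient, and $O(\ln d)$ exact one-dimensional root searches. The constants depend neither on $h$ nor on the input law. In contrast, an unbiased estimator for this class that inspects $h$ only along lines chosen independently of $h$ needs at least of order $d^{1/4}$ lines to keep its variance bounded.

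## 1 INTRODUCTION

A simulation model turns a random input $Y\in\mathbb R^d$ of known law into an output $X=h(Y)$ with unknown cumulative distribution function (cdf) $F$ and density $f$. Kernel estimators of $f$ use only the outputs and are biased. By using the model itself, one can hope for an unbiased estimator with mean square error $O(n^{-1})$ after $n$ replicates. In large models, the constant in this rate also matters.

Puchhammer and L'Ecuyer (2022), extending Laub et al. (2019), reach this rate with a *likelihood ratio density estimator* (LRDE). Their Theorem 1 assumes a change of variable that removes $x$ from the event $\{h(Y)\le x\}$, differentiability in $x$ of the transformed density, and a square-integrable bound on the resulting estimator. It concludes that the LRDE is unbiased, with variance at most the second moment of that bound. Their Theorem 2 adds boundary terms. They give no general rule for finding the change of variable, and nothing controls the variance as $d$ grows.

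The *generalized likelihood ratio* (GLR) method (Peng et al. 2018, 2025) and its Leibniz extension (Ren and Fu 2024) also start from a suitable representation of the model. *Conditional density estimators* (L'Ecuyer et al. 2022) require a choice of variables to hide. For convex $h$ and Gaussian inputs, the *spherical-radial decomposition* gives a general rule (van Ackooij and Henrion 2014; Hantoute et al. 2019), but we will see that rules of this type lose a power of $d$.

We give a general rule that loses only logarithms. Let $h$ be convex, $Y$ log-concave, and $F(x_0)\ge\alpha$. Under the sampling and evaluation requirements of Assumption 1, our estimator satisfies, for every $x>x_0$,
$$\mathbb E[\hat f(x)]=f(x),\qquad \operatorname{Var}[\hat f(x)]\le \frac{C\ln^2(2d/\alpha)\,\ln(e/\alpha)}{(x-x_0)^2},$$
where $C$ is an absolute constant. Its expected numbers of model evaluations and root searches are also polylogarithmic in $d/\alpha$. The user supplies no change of variable, $h$ may have kinks, and the input density may jump at the edge of its support. We know of no earlier polylogarithmic bound on both variance and evaluation count for this class. The earlier LRDE keeps two advantages: it allows nonconvex models and other inputs when a change of variable is known, and one run serves all $x$.

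The construction observes $Y$ through Gaussian noise of decreasing variance, and splits the simulation when the conditional law of $X$ concentrates near $x$. The observations form the stochastic localization process of Eldan (2013), as interpreted by El Alaoui and Montanari (2022). Our rejection step comes from the proximal sampler (Lee et al. 2021; Kook et al. 2026). Splitting goes back to Kahn and Harris (1951). Its closest use is by Giles and Haji-Ali (2024), who branch Brownian paths at geometric scales to price digital options. What we add is a splitting rule that needs one conditional sample, and a proof that convexity controls both its variance and its cost.

Section 2 derives the estimator and ends with the main result, Theorem 1. Section 3 discusses other estimators and proves the lower bound. Section 4 treats stochastic activity networks, and Section 5 concludes.

## 2 LIKELIHOOD RATIO DENSITY ESTIMATION WITH SPLITTING

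### 2.1 Setting

**Assumption 1**

- **(A1)** $Y$ has a known log-concave density $p$ on $\mathbb R^d$. We can sample from $p$ and from its *Gaussian tilts*, the densities proportional to $p(y)e^{-t|y-A|^2/2}$ for $t>0$ and $A\in\mathbb R^d$.
- **(A2)** $h:\mathbb R^d\to\mathbb R$ is convex, with a Borel subgradient selection $g$. We can evaluate $h$ or $g$ at a point (a *call*). If $h(z)<x<h(z')$, we can find the point of the segment $[z,z']$ where $h=x$ (a *root search*).
- **(A3)** We know $x_0\in\mathbb R$ and $\alpha\in(0,1)$ with $F(x_0)\ge\alpha$.

Sampling in (A1) does not involve $h$. The tilts of a Gaussian are Gaussian, and for independent inputs they are products of univariate log-concave densities. We take $p$ upper semicontinuous. After an affine change of variable, $Y$ has mean zero and identity covariance.

For $x>x_0$, we use the following version of the density, where $\mathcal H$ is surface measure:
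$$f(x)=\int_{\{h=x\}}\frac{p(y)}{|g(y)|}\,d\mathcal H(y).\tag{1}$$
Lemma 1 shows that $f(x)$ lies between the one-sided derivatives of $F$. It therefore equals $F'(x)$ wherever the latter exists, which is outside a countable set.

Throughout, $C$ denotes absolute constants, and $N,N',N_k$ denote independent standard normal vectors. A density is *$t$-strongly log-concave* if it is $e^{-t|y|^2/2}$ times a log-concave function. We use three standard facts.

- **(P1)** Marginals of log-concave functions are log-concave (Prékopa 1973).
- **(P2)** If $Z$ is $t$-strongly log-concave, then $Z+t^{-1/2}N$ is $(t/2)$-strongly log-concave, $\mathbb E e^{\theta\cdot(Z-\mathbb EZ)}\le e^{|\theta|^2/(2t)}$, and $\mathbb P[\operatorname{dist}(Z,S)>r]\le e^{-tr^2/4}/\mathbb P[Z\in S]$ for Borel $S$ (Brascamp and Lieb 1976; Ledoux 2001).
- **(P3)** Log-concave densities decay exponentially. With our normalization, $\mathbb E|Y|^8\le Cd^4$, and $\theta\cdot Y$ has density at most 1 for unit $\theta$ (Lovász and Vempala 2007).

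Fix $x>x_0$. Until Theorem 1, we replace $h$ by $(h-x_0)/(x-x_0)$, so that $x_0=0$ and $x=1$. Write $K_r=\{h\le r\}$ and $K=K_1$. On $\partial K$, the vector $\nu=g/|g|$ is an outer normal, and it is the only one $\mathcal H$-almost everywhere. For a density $q$, let $d\sigma_q=(q/|g|)\,d\mathcal H$ on $\partial K$. Put $\sigma=\sigma_p$, so that the target is $f=\sigma(\partial K)$. By convexity,
$$g(y)\cdot(y-z)\ge r\qquad\text{for } y\in\partial K,\ z\in K_{1-r}.\tag{2}$$
Finally, let $Q$ be the smallest power of two with $Q\ge512d^3/\alpha$, and let $\ell=\ln Q$.

### 2.2 A bounded LRDE by scaling

Scaling about a point of $K_0$, as in the spherical-radial decomposition, gives a first estimator.

**Lemma 1** *Let $q$ be an upper semicontinuous log-concave density, let $c\in K_0$ satisfy $q(c)>0$, and put $M(r)=\int_{K_r}q$.*

*(a) We have $M'_+(1)\le\sigma_q(\partial K)\le M'_-(1)$, and*
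$$r\,\sigma_q(\partial K)/M(1)\le\ln(1/M(1-r)),\qquad 0<r\le1.\tag{3}$$

*(b) Suppose $\Lambda\ge2d$ and $q(c)\ge e^{-\Lambda}\sup q$. Let $Z\sim q$. If $Z=c+\lambda(y-c)$ with $y\in\partial K$ and $1-1/\Lambda<\lambda<1$, put*
$$L=\frac{\Lambda\,q(y)}{\lambda^{d-1}q(Z)\,g(y)\cdot(y-c)},$$
*and otherwise put $L=0$. Then $0\le L\le6\Lambda$, and $\mathbb E[L\varphi(y)]=\int\varphi\,d\sigma_q$ for Borel $\varphi\ge0$.*

*Proof.* (a) For a unit vector $\theta$ and $r>0$, let $\zeta(r)=\sup\{s:h(c+s\theta)\le r\}$. Then
$$M(r)=\int\!\int_0^{\zeta(r)}q(c+s\theta)s^{d-1}\,ds\,d\theta.$$
Either $\zeta\equiv\infty$, and the inner integral is constant, or $\zeta$ is finite and concave. In the latter case, with $y=c+\zeta(1)\theta$, we have $\zeta'_+(1)\le1/(g(y)\cdot\theta)\le\zeta'_-(1)$.

The inner integral is Lipschitz on $[1/2,2]$, uniformly in $\theta$, because $\zeta'(r)\le\zeta(r)/r$ and $s^dq(c+s\theta)$ is bounded. Along the ray, $q$ is left-continuous and upper semicontinuous. Taking one-sided limits under the outer integral and using $d\mathcal H=\zeta(1)^{d-1}d\theta/(\nu\cdot\theta)$ gives the first claim. Inequality (3) follows because $\ln M$ is concave, by (P1).

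(b) The map $(y,\lambda)\mapsto Z$ is injective, with Jacobian $\lambda^{d-1}\nu\cdot(y-c)$. Log-concavity gives $q(Z)\ge q(y)^\lambda q(c)^{1-\lambda}\ge q(y)/e$. Also $\lambda^{d-1}\ge1/2$, and $g(y)\cdot(y-c)\ge1$ by (2). Both claims follow. □

We next find suitable centers. Put $V=\ln(\sup p/p)$ and $S_0=K_0\cap\{V\le Q\}$.

**Lemma 2** *For each $j$, $\int\sup_{y_j}p(y)\,dy_{-j}\le22d^2$. Moreover $\mathbb P[Y\in S_0]\ge3\alpha/4$, and there is $c_*\in S_0$ with $|c_*|\le Q$ and $c_*\pm e_j/Q\in S_0$ for all $j$.*

*Proof.* Let $y_*$ be a mode. Integrating $p((y+y_*)/2)\ge(p(y)\sup p)^{1/2}$ gives $\mathbb Ee^{V(Y)/2}\le2^d$. Hence $\mathbb P[V(Y)>Q]\le\alpha/4$ and $\mathbb P[V(Y)\le4d]\ge1/2$.

By (P3), $\{V\le4d\}$ has width at least $1/2$ in every direction. Its difference body thus contains the centered ball of radius $1/2$, so it has a chord of length $1/2$ parallel to $e_j$. Contracting toward $y_*$, we see that $\{V\le v\}$ has such a chord of length $1/(8d)$ for $v\ge1$. By Steiner symmetrization, the area $\Pi(v)$ of its projection along $e_j$ is then at most $8d^2\operatorname{vol}\{V\le v\}$. Therefore
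$$\int\sup_{y_j}p\,dy_{-j}=\sup p\int_0^\infty e^{-v}\Pi(v)\,dv\le\sup p\int_0^\infty e^{-v}\Pi(v+1)\,dv\le8ed^2.$$
Since $S_0$ is convex, each of the $2d$ events $\{Y\in S_0,\ Y\pm e_j/Q\notin S_0\}$ has probability at most $22d^2/Q$. Also $\mathbb P[|Y|>Q]\le d/Q^2$. These probabilities sum to less than $3\alpha/4$, so $c_*$ exists. □

The point $c_*$ appears only in proofs. The estimator uses any fixed $c\in S_0$. Sampling finds one in at most $2/\alpha$ expected calls, once for all $x$ and all replicates. Lemma 1(b) with $\Lambda=Q$ then gives an unbiased estimator bounded by $6Q$. We will use it only on a very small part of $\sigma$.

### 2.3 The LRDE with splitting

Set
$$t_k=2^kQ^{-10}\quad(0\le k\le m=38\log_2Q),\qquad\varepsilon=t_m^{-1/2}=Q^{-14},\qquad\tau=Q^{-11},\qquad\delta=Q^{-122}.$$
Let $p_k(\cdot|A)$ be the tilt of $p$ with precision $t_k$ and center $A$.

At the finest level, the change of variable is a short translation. Given $A$, let $z$ be whichever of $z_\pm=A\pm\tau N'$ has the larger value of $h$. Put $u=g(z)/|g(z)|$, or $u=e_1$ if $g(z)=0$. For $y\in\partial K$ and $0<s<\varepsilon/\ell$, let $\chi=\chi(y,A,u,s)$ be the indicator that
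$$h(y-su)<1,\qquad u\cdot\nu(y)\ge1/2,\qquad p_m(y|A)\le e^2p_m(y-su|A).\tag{4}$$
If $h(Z)<1<h(Z+\varepsilon u/\ell)$, a root search gives $y=Z+su\in\partial K$, and we put
$$\psi(A,Z)=\frac{\ell}{\varepsilon}\,\frac{p_m(y|A)}{p_m(Z|A)}\,\frac{\chi}{u\cdot g(y)}\ \le\ \frac{2e^2\ell}{\varepsilon|g(y)|}.\tag{5}$$
Otherwise $\psi=0$. Where $\chi=1$, the map $(y,s)\mapsto y-su$ is injective, with Jacobian $u\cdot\nu$. Hence, with $s$ uniform on $(0,\varepsilon/\ell)$,
$$\int_K\mathbb E_u[\psi(A,z)]\,p_m(z|A)\,dz=\int_{\partial K}\mathbb E_{u,s}[\chi]\,\frac{p_m(y|A)}{|g(y)|}\,d\mathcal H.\tag{6}$$

The estimator is $T+B$, with the two terms generated independently.

**The tree term $T$.** Draw $Y\sim p$. If $Y\notin K$, put $T=0$. Otherwise, create a node of level 0 with center $Y+t_0^{-1/2}N$ and weight 1. Process each node of level $k$, center $A$ and weight $\omega$ as follows.

1. Sample from $p_k(\cdot|A)$ until a point $Z$ falls in $K$, and let $G$ be the number of draws. Put $D=\min(1,1-h(Z))$. Set $w=D+\delta$ if $G\le1/\delta$, and $w=1$ otherwise.
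2. Put $J=\lfloor\omega/w+U\rfloor$, with $U$ uniform on $(0,1)$.
3. Repeat the following $J$ times, independently. Sample from $p_k(\cdot|A)$ until a point $Z'$ falls in $K$. If $k<m$, create a node of level $k+1$ with center $(A+Z'+t_k^{-1/2}N)/2$ and weight $w$. If $k=m$, add $w\,\psi(A,Z')$ to $T$, which starts at 0.

**The correction $B$.** Generate $L$ and $y$ as in Lemma 1(b), with $q=p$ and $\Lambda=Q$. If $L=0$, put $B=0$. Otherwise, draw $A=y+\varepsilon N$, then $u$ and a uniform $s$, and put $B=L(1-\chi)$.

Let $\bar\chi(y)$ be the mean of $\chi$ under these last draws. Lemma 1(b) gives $\mathbb EB=\int(1-\bar\chi)\,d\sigma$.

To analyze $T$, consider a single path
$$Y\sim p,\qquad A_0=Y+t_0^{-1/2}N,\qquad A_{k+1}=(A_k+Y+t_k^{-1/2}N_k)/2.$$
Then $A_k-Y$ is normal with covariance $I/t_k$, independently of $Y$. Given $A_0,\dots,A_k$, the density of $Y$ is $p_k(\cdot|A_k)$. Obtain $(G_k,D_k,w_k)$ by running Step 1 at $A_k$ with fresh randomness. Put $w_{-1}=1$ and $\psi=\psi(A_m,Y)$. Write $\mathbb E^K$ and $\mathbb P^K$ for expectation and probability restricted to $\{Y\in K\}$, without normalization.

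Step 3 reproduces the transition of this path given $Y\in K$, and $\mathbb E[Jw\mid A,\omega,w]=\omega$. By induction, for $\varphi\ge0$,
$$\mathbb E\sum_{\text{nodes of level }k}\omega\,\varphi(A,\omega)=\mathbb E^K[\varphi(A_k,w_{k-1})].\tag{7}$$
One more step gives $\mathbb ET=\mathbb E^K\psi$. By (6) and Bayes' formula, this equals $\int\bar\chi\,d\sigma$. Thus
$$\mathbb E[T+B]=f.\tag{8}$$

### 2.4 The variance of the correction

The conditions (4) rarely fail, because most of a convex boundary is nearly flat at a polynomially small scale. The next lemma is a weighted relative of the rolling-ball estimate of Schütt and Werner (1990).

**Lemma 3** *We have $\int(1-\bar\chi)\,d\sigma\le C/Q$. Consequently $\mathbb EB^2\le6Q\,\mathbb EB\le C$.*

*Proof.* Put $R=Q^{-8}$. Call a point $y\in\partial K$ with $p(y)>0$ *flat* if
$$h(y+\xi)<1\ \text{ and }\ p(y+\xi)\ge p(y)/e\qquad\text{whenever }|\xi|\le R,\ \nu(y)\cdot\xi\le-R/2.$$

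*Step 1: most points are flat.* Let $\Omega=\{(y,v):h(y)\le1,\ V(y)\le v\}\subset\mathbb R^{d+1}$. Let $b$ be the gauge of this convex set about its interior point $o=(c_*,Q+1)$. By Lemma 2, $b$ is $Q$-Lipschitz in each $y_j$. With $r=R\sqrt d$, define
$$\Delta(y,v)=\sum_{j=1}^d\big[b(y+re_j,v)+b(y-re_j,v)-2b(y,v)\big]\ge0.$$
The $j$th term has integral at most $2Qr^2$ along each line parallel to $e_j$. For $\bar p(y,v)=(\sup p)\,e^{-v}\,\mathbb I[v\ge V(y)]$, Lemma 2 therefore gives
$$\int\Delta\,\bar p\le44d^4QR^2\le Q^3R^2.\tag{9}$$

Let $y\in\partial K$ and $v\ge V(y)$. Then $b(y,v)=1$, and $(\nu,0)$ is an outer normal of $\Omega$ there. So the convex function
$$\xi\mapsto b(y+\xi,v)-1-\frac{\nu\cdot\xi}{\nu\cdot(y-c_*)}$$
is nonnegative. It is thus at most $\Delta(y,v)$ at the points $\pm re_j$, and hence on the ball $|\xi|\le R$, which lies in their convex hull. If $\Delta(y,v)<R/(2|y-c_*|)$ for some $v\in[V(y),V(y)+1]$, we get $b(y+\xi,v)<1$ for all $\xi$ in the definition of flatness, so $y$ is flat.

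Let $E$ be the set of $y\in\partial K$ with $p(y)>0$ for which there is no such $v$. Consider the points
$$z=o+\lambda\big((y,v)-o\big),\qquad y\in E,\quad V(y)\le v\le V(y)+1,\quad1-1/Q\le\lambda\le1.$$
This parametrization is injective, with Jacobian $\lambda^d\,\nu\cdot(y-c_*)\ge1/(2|g(y)|)$ by (2). Also $z\in\Omega$ and $\bar p(z)\ge e^{-3}p(y)$. The gauge is homogeneous about $o$, and a second difference of a convex function, divided by its step, is nondecreasing in the step. Hence $\Delta(z)\ge\Delta(y,v)\ge R/(2|y-c_*|)$. Comparison with (9) yields
$$\int_E|y-c_*|^{-1}\,d\sigma\le CQ^4R.$$
Lemma 1(b), centered at $c_*$, gives $\int|y-c_*|\,d\sigma\le12Q\,\mathbb E|Y-c_*|\le CQ^2$. By the Cauchy–Schwarz inequality, $\sigma(E)\le CQ^3R^{1/2}=C/Q$.

*Step 2: at a flat point, (4) usually holds.* Let $y$ be flat and $A=y+\varepsilon N$. Consider the conditions
$$\tau|\nu\cdot N'|\ge\varepsilon|\nu\cdot N|,\qquad\max_\pm|z_\pm-y|<R/2,\qquad|u\cdot N|\le\ell/2.\tag{10}$$
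The first fails with probability at most $\varepsilon/\tau=Q^{-3}$. The second fails with probability at most $4\tau\sqrt d/R\le Q^{-2}$.

For the third, note that $u$ is one of two unit vectors, determined by $z_+$ and by $z_-$ respectively. Given $z_+$ with $|z_+-y|<R/2$, the vector $N$ is normal, with covariance at most $I$ and mean of norm at most $\varepsilon R/(2\tau^2)=1/2$. The same holds for $z_-$. So the probability that the second condition holds and the third fails is at most $4e^{-(\ell-1)^2/8}\le CQ^{-2}$.

Suppose (10) holds. By the first condition, one of $z_\pm$ satisfies $\nu\cdot(z_\pm-y)\ge0$, so the selected point $z$ has $h(z)\ge1$. If $u\cdot\nu<1/2$, then $\xi=R(u-\nu)/|u-\nu|$ satisfies $\nu\cdot\xi\le-R/2$ and $u\cdot\xi\ge R/2$. Flatness gives $h(y+\xi)<h(z)$, whence $u\cdot\xi<u\cdot(z-y)<R/2$, a contradiction. Thus $u\cdot\nu\ge1/2$.

Flatness now applies to $\xi=-Ru$. By convexity of $h$ and $V$, we get $h(y-su)<1$ and $p(y-su)\ge p(y)/e$. The Gaussian factor in $p_m(y|A)/p_m(y-su|A)$ is $\exp(s^2/(2\varepsilon^2)+s\,u\cdot N/\varepsilon)\le e$. So (4) holds.

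We conclude that $1-\bar\chi\le CQ^{-2}$ at flat points. Since $\sigma(\partial K)\le6Q$, the lemma follows. □

### 2.5 The variance of the tree

Define
$$M_k(r)=\int_{K_r}p_k(y|A_k)\,dy,\qquad\rho_k=\sigma_{p_k(\cdot|A_k)}(\partial K)/M_k(1),\qquad v_k(A)=\mathbb E[\psi\mid A_k=A,\ Y\in K].$$
For each $y$, $p_k(y|A_k)$ is a martingale in $k$ with mean $p(y)$. Together with (6), this gives $v_k(A_k)\le\rho_k$ and $\mathbb E^K\rho_k=f$.

The sums $\sum\omega v_k(A)$ over the nodes of levels $0,\dots,m$, followed by $T$, also form a martingale. A node contributes $w\sum_{i=1}^J\eta_i$ to the next sum, where the $\eta_i$ are independent copies of $v_{k+1}$ at a child, or of $\psi$ if $k=m$. Given the node and $w$, this contribution has mean $\omega v_k(A)$. Its variance is at most $\omega w\,\mathbb E\eta_1^2$, because $\operatorname{Var}J\le\mathbb EJ=\omega/w$. By (7),
$$\mathbb ET^2\le\mathbb E^K\rho_0^2+\sum_{k=0}^m\mathbb E^K[w_kW_k^2],\qquad W_k=\rho_{k+1}\ (k<m),\quad W_m=\psi.\tag{11}$$

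We will show that $w_kW_k$ is at most polylogarithmic outside a negligible event. This rests on the fact that one more observation seldom destroys the probability of a set. The estimate is of reverse hypercontractive type (Borell 1982), and we prove it directly.

**Lemma 4** *Let $k<m$, and suppose $\int_Sp_k(y|A_k)\,dy\ge\delta$ for a Borel set $S$. Then, given $A_k$, we have $\int_Sp_{k+1}(y|A_{k+1})\,dy\ge(\delta/2)^9$ with probability at least $1-\delta$.*

*Proof.* Work conditionally on $A_k$. Put $t=t_k$, $\Xi=Y+t^{-1/2}N_k$, and $\phi(\Xi)=-\ln\mathbb P[Y\in S\mid\Xi]$. Then
$$\nabla\phi=t\big(\mathbb E[Y\mid\Xi]-\mathbb E[Y\mid\Xi,\ Y\in S]\big).$$
Given $\Xi$, the vector $Y$ is $2t$-strongly log-concave. By Jensen's inequality and (P2), the two means differ in norm by at most $\inf_{\theta>0}(\theta/(4t)+\phi/\theta)=\sqrt{\phi/t}$. Hence $\sqrt\phi$ is $(\sqrt t/2)$-Lipschitz.

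Let $\lambda=\ln(2/\delta)$. Since $\mathbb Ee^{-\phi(\Xi)}\ge\delta$, the set $\{\phi\le\lambda\}$ has probability at least $\delta/2$. The vector $\Xi$ is $(t/2)$-strongly log-concave. By (P2), it lies within $4\sqrt{\lambda/t}$ of this set with probability at least $1-\delta$, and then $\phi(\Xi)\le9\lambda$. □

We also need crude moment bounds. Lemma 1(b), applied to $p_k(\cdot|A_k)$ and $c_*$, gives $\rho_k\le6Q+3t_k|A_k-c_*|^2$. By (2) and (5), $\psi\le C\ell(1+|Y-c_*|)/\varepsilon$. With (P3), we obtain
$$(\mathbb E^K\rho_0^4)^{1/2}\le CQ^2,\qquad(\mathbb E^KW_k^4)^{1/2}\le CQ^{60}.\tag{12}$$

Consider the first term of (11). Normal densities with means $y,y'$ and covariance $I/t_0$ are within $\sqrt{t_0}\,|y-y'|$ in $L^1$. Averaging over independent $y,y'\sim p$ gives $\mathbb E|M_0(0)-F(0)|\le\sqrt{2dt_0}$, so $\mathbb P[M_0(0)<\alpha/2]\le Q^{-4}$. Outside this event, (3) gives $\rho_0\le\ln(2/\alpha)\le\ell$. By (12) and the Cauchy–Schwarz inequality, $\mathbb E^K\rho_0^2\le\ell f+C$.

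For the other terms, observe that
$$\mathbb P^K[G_k>1/\delta]=\mathbb E\big[M_k(1)(1-M_k(1))^{1/\delta}\big]\le\delta,\qquad\mathbb P^K[M_k(1-D_k)<\delta]\le\delta.$$
For the second bound, $1-D_k\ge h(Z)$, where $Z$ is the point found in Step 1. Under $\mathbb P^K$, the pair $(A_k,Z)$ has the law of $(A_k,Y)$, and $M_k$ is the conditional cdf of $h(Y)$.

Now condition on $A_k$ and $D_k$, with $M_k(1-D_k)\ge\delta$. If $k<m$, apply Lemma 4 to $S=K_{1-D_k}$, and then (3). Except with probability $\delta$,
$$D_k\rho_{k+1}\le\ln\big(1/M_{k+1}(1-D_k)\big)\le C\ell.$$
If $k=m$, then (P2) gives $\operatorname{dist}(Y,K_{1-D_m})\le\varepsilon\sqrt{8\ln(1/\delta)}$, except with probability $\delta$. The point $y$ in (5) is within $\varepsilon$ of $Y$, and $D_m/|g(y)|\le\operatorname{dist}(y,K_{1-D_m})$ by (2). Hence $D_m\psi\le C\ell^{3/2}$.

For each $k$, the three exceptional events have total $\mathbb P^K$-measure at most $3\delta$. By (12), they contribute at most $CQ^{60}\sqrt\delta=C/Q$ to $\mathbb E^K[w_kW_k^2]$. Outside them, $w_k=D_k+\delta$, and $\delta\,\mathbb E^KW_k^2\le C/Q$. Since $\mathbb E^KW_k\le f$ and $m\le C\ell$, inequality (11) becomes
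$$\mathbb ET^2\le\ell f+C+Cm\ell f+C\ell^{3/2}f+C(m+1)/Q\le C(\ell^2f+1).\tag{13}$$

### 2.6 The cost and the main theorem

A rejection loop at level $k$ takes $1/M_k(1)$ draws on average. By (7), the expected number of draws at that level is
$$\mathbb E^K\left[\frac{1/w_{k-1}+1/w_k}{M_k(1)}\right]=\mathbb E[1/w_{k-1}]+\mathbb E[1/w_k].\tag{14}$$

For $0<\beta\le1$, let $H(r)=\mathbb E[M_k(r)^\beta]$. Write $\pi$ for the density of $A_k$, and $\pi_r$ for its subdensity on $\{Y\in K_r\}$. Then $H(r)=\int\pi_r(A)^\beta\pi(A)^{1-\beta}\,dA$. By (P1), $\pi_r(A)$ is log-concave in $(r,A)$ and $\pi$ is log-concave, so $H$ is log-concave too. Since $H(0)\ge\alpha$ and $H\le1$, we get $H(1)-H(1-r)\le r\ln(1/\alpha)$ for $0\le r\le1$.

For $0<r\le1$, we have $\mathbb P[D_k<r\mid A_k]=1-M_k(1-r)/M_k(1)$. Using $1-z\le(1-z^\beta)/\beta$ on $[0,1]$, we find
$$\mathbb E\left[\frac{M_k(1)^\beta}{D_k+\delta}\right]\le1+\int_0^1\frac{H(1)-H(1-r)}{\beta(r+\delta)^2}\,dr\le1+\frac{\ln(1/\alpha)\ln(1+1/\delta)}{\beta}.\tag{15}$$
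Given $A_k$, the variables $G_k$ and $D_k$ are independent. For $\beta=1/\ln(1/\delta)$,
$$\mathbb P[G_k\le1/\delta\mid A_k]\le\min(1,M_k(1)/\delta)\le eM_k(1)^\beta.$$
Thus (15) gives $\mathbb E[1/w_k]\le C\ell^2\ln(e/\alpha)$. Summing (14) over the levels, we get at most $C\ell^3\ln(e/\alpha)$ expected draws, each with one call.

The expected number of evaluations of $\psi$ is $\mathbb E^K[1/w_m]$. By (15) with $\beta=1$, this is at most $C\ell\ln(e/\alpha)$. Each such evaluation, like that of $B$, takes a bounded number of calls and at most one root search.

We now undo the normalization of $h$ and define $\hat f(x)=(T+B)/(x-x_0)$.

**Theorem 1** *Under Assumption 1, with $\ell=\ln Q\le\ln(1024d^3/\alpha)$, the following hold for every $x>x_0$, with absolute constants $C$ and $C'$.*

*(a) The estimator $\hat f(x)$ is nonnegative and unbiased for $f(x)$.*

*(b) Its second moment satisfies*
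$$\mathbb E[\hat f(x)^2]\le C\left(\frac{\ell^2f(x)}{x-x_0}+\frac1{(x-x_0)^2}\right)\le\frac{C'\ell^2\ln(e/\alpha)}{(x-x_0)^2}.$$

*(c) Once $c$ has been chosen, one replicate takes on average at most $C\ell^3\ln(e/\alpha)$ draws and calls, and at most $C\ell\ln(e/\alpha)$ root searches.*

*For $x_0<a<b\le\infty$, the average of $n$ independent replicates has mean integrated square error at most $C\ell^2/(n(a-x_0))$ over $(a,b)$.*

*Proof.* Part (a) is (8). The first bound in (b) follows from Lemma 3 and (13). The second uses $(x-x_0)f(x)\le\ln(1/\alpha)$, which follows from (3) with $r=1$. Part (c) was just proved. For the last claim, integrate the first bound in (b). □

The factor $1/(a-x_0)$ only sets the scale. If $F(x_0)=\alpha$ and $F(a)=2\alpha$, it is at most $\alpha^{-2}\int_{x_0}^af^2$ by the Cauchy–Schwarz inequality. For fixed $\alpha$, the integrated error relative to $\int_{x_0}^bf^2$ is then $O(n^{-1}\ln^2d)$, uniformly over the class.

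**Example 1** Sums and maxima of log-concave inputs, including exponential and uniform ones, are covered without terms for the edge of the support. So is the payoff $h(Y)=\sum_i(e^{a_i\cdot Y}-k_i)^+$ of a portfolio of call options driven by a Gaussian vector. In general, this model is neither homogeneous nor equivariant under a translation, so it fits neither of the two changes of variable used by Puchhammer and L'Ecuyer (2022). Concave models are handled by estimating the density of $-X$. □

## 3 DENSITY ESTIMATION WITH THE GLR AND BY CONDITIONING

### 3.1 Existing estimators

The GLR and Leibniz estimators write $\mathbb I[h(y)\le x]$ as a fixed function of a smooth, locally invertible transformation of $y$ that depends on $x$. Theorem 1 needs no such representation.

Other methods integrate along a line and use the point where it crosses $\{h=x\}$. The line may follow a coordinate (L'Ecuyer et al. 2022), a fixed transversal direction (Lakshtanov 2026), or a random ray from the mean, as in the spherical-radial decomposition. Wang and Stadler (2026) extend the latter to infinite dimension. These methods rely on root searches of the same kind as in (A2). The next result shows that lines selected without looking at $h$ cannot match Theorem 1.

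### 3.2 A lower bound for lines chosen in advance

An *$n$-line estimator* selects $n$ random lines, whose joint law may depend on $x$ but not on $h$. It then uses only the values of $h$ in arbitrarily small neighborhoods of these lines. This allows any number of calls, derivatives and root searches on the lines.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $Y$ be standard normal in $\mathbb R^d$, with $d\ge2$, and let $1\le n\le c_0d^{1/4}$. Suppose an $n$-line estimator is unbiased for every convex $h$ with $h(0)=0$ and $F(-1)\ge1/16$, at every $x\in(0,1)$ where $F$ is differentiable. Then its variance is at least $c_0d^{1/4}/n$ for some such $h$ and $x$.*

*Proof.* Let $\theta$ be uniform on the unit sphere and let $0<\eta\le1/8$. Put $Z=\theta\cdot y$ and $W=|y-Z\theta|-\sqrt d$, and define
$$h_0=\max(Z,\,2Z,\,W-1),\qquad h_1=\max(h_0,\ 3Z/2+\eta W).$$
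Both functions are convex and vanish at 0. Under the input law, $Z$ and $W$ are independent. The cdfs $F_0,F_1$ do not depend on $\theta$, and $F_i(-1)\ge\mathbb P[Z\le-1,\ W\le0]\ge1/16$.

Let $\Phi$ be the standard normal cdf and $f_W$ the density of $W$. For $x$ near $\eta^2$, both cdfs are differentiable, and
$$F_0(x)-F_1(x)=\int_{x/(4\eta)}^{1+x}\big[\Phi(x/2)-\Phi(2(x-\eta w)/3)\big]f_W(w)\,dw.$$
Take $x=\eta^2$. As $\eta\to0$, the gap $\Delta=F_1'(x)-F_0'(x)$ tends to $\Phi'(0)\,\mathbb P[0<W<1]/6$. This limit is bounded below by a positive absolute constant, because $W$ converges in law to a centered normal variable of variance $1/2$ as $d\to\infty$.

If $h_1\ne h_0$, then $|Z|<2\eta W$ and $W<2$. So the functions agree outside the closed set where $|Z|\le4\eta$ and $\sqrt d\le|y|\le\sqrt d+3$. A line meets this shell in at most two segments, each of length at most $8d^{1/4}$. Each segment subtends an angle of at most $8d^{-1/4}$ at the origin, and $\theta^\perp$ meets it with probability equal to that angle divided by $\pi$. The probability that an endpoint has $|Z|\le4\eta$ tends to zero with $\eta$, uniformly over lines. For small $\eta$, the event $E$ that some selected line meets the closed set therefore has probability $\pi_0\le6nd^{-1/4}$, and $\pi_0\le1/2$ if $c_0$ is small.

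Run the estimator on $h_0$ and $h_1$ with the same randomness. The outputs agree outside $E$. If both variances are at most $s^2$ for all $\theta$, centering the outputs and applying the Cauchy–Schwarz inequality on $E$ gives $\Delta(1-\pi_0)\le2s\sqrt{\pi_0}$. The claim follows. □

On the same class, Theorem 1 gives variance $O(\ln^2d)$ with $O(\ln^3d)$ expected calls and root searches. Theorem 2 does not cover changes of variable or directions tailored to a particular $h$.

## 4 EXAMPLE: LARGE STOCHASTIC ACTIVITY NETWORKS

Let $X$ be the length of the longest path in an acyclic network with $d$ activities. The durations $Y_j$ are independent Weibull variables with scale 1 and shape $\gamma>0$. For every $\gamma$, the variables $U_j=\gamma\ln Y_j$ have the log-concave density $\exp(u-e^u)$, and
$$X=\max_{\text{paths }\Pi}\ \sum_{j\in\Pi}e^{U_j/\gamma}$$
is convex in $U$. A call is one longest-path computation, and the critical path gives a subgradient. So Theorem 1 applies, with constants independent of $\gamma$ and of the graph.

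Puchhammer and L'Ecuyer (2022) give two kinds of LRDE for this model. Scaling yields
$$\hat f_1(x)=\mathbb I[X\le x]\,\frac{\gamma}{x}\Big(d-\sum_jY_j^\gamma\Big).$$
By (P3), the sum has density at most $d^{-1/2}$. It thus lies within $F(x)\sqrt d/4$ of $d$ with probability at most $F(x)/2$, and
$$\mathbb E[\hat f_1(x)^2]\ge\frac{\gamma^2dF(x)^3}{32x^2}.\tag{16}$$
The second kind uses a cut $\mathcal C$ that meets each path exactly once. For $\gamma=1$, it reduces to $\hat f_{\mathcal C}(x)=\sum_{j\in\mathcal C}\mathbb I[X^{(j)}\le x<X]$, where $X^{(j)}$ is the output with $Y_j$ set to 0. Only the cut element on the critical path can contribute. The variance is therefore $f(x)(1-f(x))$ for every such cut.

Take $\gamma=1$, and place the activities at the vertices of a $\sqrt d\times\sqrt d$ grid, with paths moving up or right between opposite corners. Johansson (2000) proved that $(X-4\sqrt d)/(2^{4/3}d^{1/6})$ converges to the Tracy–Widom law, whose cdf is continuous and strictly increasing. Put $x_0=4\sqrt d$ and $[a,b]=[x_0+d^{1/6},\,x_0+2d^{1/6}]$. For large $d$, we can keep $\alpha$ fixed, $F(b)-F(a)$ stays bounded away from zero, and $f=O(d^{-1/6})$ on $[a,b]$. Table 1 follows from these facts, (16) and Theorem 1. The gain remains a power of $d$ after accounting for the extra calls and root searches at each $x$.

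Table 1: Proved orders of the integrated variance of one replicate over $[a,b]$, for the grid network.

| Estimator | Integrated variance |
|---|---|
| Scaling LRDE $\hat f_1$ | at least of order $d^{1/6}$ |
| Cut LRDE $\hat f_{\mathcal C}$ | of order $1$ |
| Splitting LRDE $\hat f$ | $O(d^{-1/6}\ln^2d)$ |

## 5 CONCLUSION

For convex models with log-concave inputs satisfying Assumption 1, a single likelihood ratio estimator is unbiased at every point above a given quantile. Its variance on the natural scale and its expected number of calls and root searches are polylogarithmic in the dimension. Estimators based on lines chosen in advance cannot achieve this.

The parameters were chosen to keep the proofs short, so the constants are large, and we claim no practical gain for small models. The cost is controlled only in expectation, and each point $x$ needs its own tree. Sharing work across values of $x$ and finding the best power of the logarithm remain open.
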